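# On Worst-Equilibrium Contracts and Dense Subgraphs of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the graph supermodular multi-agent contracts of Deo-Campo Vuong, Dughmi, Patel and Prasad (2024) when the principal cannot choose the equilibrium. In their model, every contract has an equilibrium in which nobody works. We give each agent a standalone contribution worth one edge, and ask how much utility the principal can guarantee in the *worst* equilibrium.

For equal costs, we obtain three results. First, on graphs in which every cut has constant density, the optimal utility is given up to $o(1)$ by a closed formula: the payment is a harmonic sum of the densest $k$-subgraph values over all $k$. This yields an additive quasi-polynomial time approximation scheme on these graphs. Second, assuming the Exponential Time Hypothesis, this running time is nearly optimal. In particular there is no additive PTAS, in contrast with the best-equilibrium problem. Third, on every graph, additive error $1/4+o(1)$ is achievable in polynomial time. The constant $1/4$ is optimal under a subexponential-time strengthening of Feige's random $k$-AND hypothesis. Under the same hypothesis, three distinct costs rule out every additive error below $1$ in polynomial time.

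## 1 Introduction

In a multi-agent contract, a principal promises each agent a share of the reward of a project, and the agents then decide independently whether to work [DEFK23]. Deo-Campo Vuong, Dughmi, Patel and Prasad [DDPP24] model complementarities by a graph on the agents, with reward proportional to the number of edges spanned by those who work. They give an additive PTAS for equal costs, which Pashkovich and Skitsko [PS24] extend to arbitrary costs.

These results let the principal select the equilibrium. With complementarities this is a strong assumption. An agent who works alone spans no edge, so universal shirking is an equilibrium of every contract.

Suppose that each agent also contributes one unit on his own. The principal can then exclude the bad equilibrium by the divide-and-conquer method of Segal [Seg03] and Winter [Win04]. She pays a first agent enough to work alone, a second enough to work given the first, and so on. We ask:

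> *Which features of the graph determine the utility that the principal can guarantee, and how well can this utility be approximated?*

Additive approximation of the best equilibrium depends only on subgraphs of linear size, and [DDPP24] show that densest $k$-subgraphs do not solve that problem. For the worst equilibrium the picture is reversed. On well-connected graphs, the densest $k$-subgraphs determine the answer, and every order of magnitude of $k$ matters.

### Our Results and Techniques

Let $p$ be the density of the graph, and let $c$ be the common cost, measured in units of one edge. Making an $n$-clique work requires total share $c(1+\frac12+\dots+\frac1n)$, so the relevant scale of $c$ is $1/\ln n$. Write $x_+=\max\{x,0\}$.

**A formula.** Let $D_k$ be the largest average degree of a $k$-vertex subgraph. Call a graph *$\eta$-cut-dense* if every cut contains at least an $\eta$ fraction of its possible edges.

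**Main Result 1 (Theorem 3.1).** *For equal costs and fixed $\eta>0$, the optimal guaranteed utility on an $\eta$-cut-dense graph is*
$$p\Big(1-c\sum_{k=1}^n\frac1{D_k+2}\Big)_+\pm o(1).$$
*For fixed $\epsilon>0$, an additive $\epsilon$-approximation on these graphs can be computed in time $n^{O(\log n)}$.*

The upper bound on utility follows from an inequality of Knopp. For the lower bound, the difficulty is that densest subgraphs of different sizes may be far apart. We show that a working set of $k$ agents can recruit *any* other $k$ agents for total share $O(c/\eta^2)$, independently of $k$.

**Hardness.** By the formula, a small hidden clique can change the principal's utility by a constant.

**Main Result 2 (Theorem 4.2).** *Assuming the Exponential Time Hypothesis (ETH), some constant additive error requires time $n^{(\log n)^{1-o(1)}}$, even for equal costs and cut-dense graphs. In polynomial time, the planted clique hypothesis rules out every constant error below $1/8$. A subexponential-time form of Feige's random $k$-AND hypothesis rules out every constant error below $1/4$, and below $1$ if three distinct costs are allowed.*

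We need to separate graphs with a clique of size $N^\alpha$ from graphs in which all sets of at least $N^\beta$ vertices have density bounded away from one, for constants $\beta<\alpha$. The hardness theorem of Braverman et al. [BKRW17] separates the two sizes only by a factor $2^{\Omega(\log N/\log\log N)}$, which would give us a vanishing gap. We obtain a polynomial separation from expander walks and a quantitative Erdős–Stone theorem.

**A matching algorithm.**

**Main Result 3 (Theorem 5.1).** *For equal costs and every graph, a deterministic polynomial time algorithm has additive error at most $p(1-p)+o(1)\le 1/4+o(1)$.*

The algorithm starts a cascade inside a dense set. If the cascade stalls, it has found a sparse cut, and the algorithm recurses on the side of larger average degree.

### Related Work

**Contract Theory.** The reduction of unique implementation to a ranking of the agents (Lemma 2.1) is standard [Seg03, Win04]. Bernstein and Winter [BW12], Nora and Winter [NW24] and Chan [Cha25] study such rankings under heterogeneous or network externalities. Halac, Lipnowski and Rappoport [HLR21] study private offers. On the algorithmic side, Dütting et al. [DEFK25] give guarantees across equilibria for submodular rewards. For supermodular rewards, [DDPP24, PS24] and the recent two-agent hardness result of Ezra et al. [EFMS26] concern the best equilibrium. We know of no earlier approximation guarantee or inapproximability result for the problem studied here.

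**Graph Density.** We use Barman's additive approximation for normalized densest $k$-subgraph [Bar15]. Our reductions build on birthday repetition [AIM14, BKRW17] and derandomized graph products [AFWZ95]. Bounding density through the literals used by a complete bipartite subgraph is an idea of Manurangsi [Man17]. Feige [Fei02] and Alon et al. [AAMMW11] earlier derived hardness of dense subgraph problems from random conjunctions.

## 2 Preliminaries

**The Model.** The agents are the vertices of a simple graph $G=(V,E)$ with $|V|=n$. Let $E(S)$ be the set of edges inside $S$, and put
$$m(S)=|E(S)|+|S|,\qquad M=\binom{n+1}2,\qquad f(S)=\frac{m(S)}M .$$
If the agents in $S$ work, the project succeeds with probability $f(S)$. Working costs each agent $c/M$, where $c>0$. The term $|S|$ is our only change to the reward of [DDPP24], apart from normalization. Without it, no contract guarantees positive utility.

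A contract $t\in\mathbb R^V_{\ge0}$ pays $t_v$ to agent $v$ on success. If the other working agents form the set $S$, then $v$ strictly prefers to work when $t_v(1+\deg_S(v))>c$. He strictly prefers to shirk when the reverse strict inequality holds. The *guaranteed utility* $u(t)$ is the minimum of $(1-\sum_vt_v)f(S)$ over pure Nash equilibria $S$.

Let $\mathrm{OPT}=\sup_tu(t)$. An algorithm has *additive error* $\epsilon$ if it returns $t$ with $u(t)\ge\mathrm{OPT}-\epsilon$. Asymptotics are for $n\to\infty$, uniformly in $G$ and $c$. Instances of bounded size are solved by exhaustive search.

**Schedules.** A *schedule* is a sequence $\sigma=(v_1,\dots,v_s)$ of distinct vertices, possibly empty. Let $x_j$ be one plus the number of neighbors of $v_j$ that precede it. The *price* of $\sigma$ is $P(\sigma)=\sum_j1/x_j$, and its *utility* is $(1-cP(\sigma))f(\{v_1,\dots,v_s\})$.

**Lemma 2.1.** *$\mathrm{OPT}$ equals the maximum utility of a schedule.*

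*Proof.* Given a schedule and $\zeta>0$, pay $(1+\zeta)c/x_j$ to $v_j$ and nothing to the others. By induction, every $v_j$ works in every equilibrium, and unpaid agents shirk. Now let $\zeta\to0$.

Conversely, given $t$, start from the empty set and repeatedly append an agent who strictly prefers to work. Degrees only increase, so the final set is an equilibrium. The resulting schedule has $t_{v_j}>c/x_j$, so its utility is at least $u(t)$. ∎

The final set in this proof lies in every equilibrium. Hence $u(t)$ is computable in polynomial time when $\sum_v t_v\le1$. The lemma also holds for unequal costs $c_v/M$, with $\sum_jc_{v_j}/x_j$ in place of $cP(\sigma)$.

**Graph Theory Notation.** For nonempty $S$, define
$$\rho(S)=m(S)\Big/\binom{|S|+1}2,\qquad \rho_k=\max_{|S|=k}\rho(S),\qquad p=\rho(V)=f(V).$$
If $|S|=k\ge2$, deleting a vertex of minimum degree reduces $m(S)$ by at most $2m(S)/k-1\le2m(S)/(k+1)$, and so does not decrease $\rho$. Therefore $1=\rho_1\ge\dots\ge\rho_n=p$. Put
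$$\Lambda=\sum_{k=1}^n\frac1{(k+1)\rho_k}=\sum_{k=1}^n\frac1{D_k+2}\ \ge\ \ln n-1 .$$

For $\eta\in(0,1]$, the graph is *$\eta$-cut-dense* if at least $\eta|S|(n-|S|)$ edges leave every set $S$. In that case $p\ge\eta$, and
$$\text{for every }S\subsetneq V,\text{ some vertex outside }S\text{ has at least }\eta|S|\text{ neighbors in }S.\tag{1}$$

## 3 Worst-Equilibrium Contracts and Dense Subgraphs

**Theorem 3.1.** *Suppose that costs are equal.*

*(a) On every graph, $\mathrm{OPT}\le p(1-c\Lambda)_++O(\ln\ln n/\ln n)$.*

*(b) On $\eta$-cut-dense graphs, $\mathrm{OPT}\ge p(1-c\Lambda)_+-O_\eta(\ln\ln n/\sqrt{\ln n})$.*

*(c) For fixed $\eta,\epsilon>0$, additive error $\epsilon$ is achievable on $\eta$-cut-dense graphs in time $n^{O(\log n)}$.*

Part (b) needs some connectivity. For two disjoint cliques of size $n/2$ and $c=1/(2\ln n)$, the formula gives $1/4+o(1)$, whereas $\mathrm{OPT}=1/8+o(1)$.

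### 3.1 A Lower Bound on the Price

The next lemma is an application of Knopp's inequality [Kno28], whose short proof we include.

**Lemma 3.2.** *A schedule of length $s$ has price at least $\sum_{k=1}^s\frac1{(k+1)\rho_k}$.*

*Proof.* Let $X_k=x_1+\dots+x_k=m(\{v_1,\dots,v_k\})\le\rho_k\binom{k+1}2$. By Cauchy–Schwarz, $\binom{k+1}2^2\le X_k\sum_{j\le k}j^2/x_j$. Hence
$$\frac1{(k+1)\rho_k}\le\frac k{2X_k}\le\frac2{k(k+1)^2}\sum_{j\le k}\frac{j^2}{x_j}\le\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big)\sum_{j\le k}\frac{j^2}{x_j}.$$
Sum over $k\le s$. The coefficient of $j^2/x_j$ telescopes to at most $1/j^2$. ∎

*Proof of Theorem 3.1(a).* A schedule shorter than $n/\ln n$ has utility at most $1/\ln n$. For any other schedule, the terms of $\Lambda$ omitted in Lemma 3.2 sum to at most $(\ln\ln n)/p$. Thus $P\ge(1-\xi)\Lambda$, where $\xi=\ln\ln n/(p(\ln n-1))$.

If $\xi\ge1$, the utility is at most $p\le p\xi$. Otherwise $1-cP\le(1-\xi)(1-c\Lambda)+\xi$. In both cases the utility is at most $p(1-c\Lambda)_++p\xi$. ∎

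### 3.2 Building Blocks

The first lemma grows a working set inside a dense subgraph. It holds in every graph.

**Lemma 3.3 (Growth).** *Let $T\ne\emptyset$, let $0<\theta<\rho(T)/2$, and put $\lambda=\rho(T)-2\theta$. We can find in polynomial time a set $T'\subseteq T$ with $|T'|\ge\theta|T|$ and the following property. Any schedule containing $k\ge1$ vertices of $T'$ can be extended in polynomial time, using only vertices of $T'$, to contain at least $\theta^2|T|$ of them. The additional price is at most $\ln(|T|/k)/\lambda$.*

*Proof.* Write $\rho=\rho(T)$. Starting with $S=T$, repeatedly delete a vertex with $1+\deg_S(v)<(\rho-\theta)|S|$. Let $T'$ be the final set. Each deletion increases $m(S)-(\rho-\theta)\binom{|S|+1}2$, whose initial value is $\theta\binom{|T|+1}2$. Thus $\binom{|T'|+1}2\ge\theta\binom{|T|+1}2$, which implies $|T'|\ge\theta|T|$.

Let $X$ be the scheduled part of $T'$, and suppose that $j=|X|<\theta^2|T|\le\theta|T'|$. Each vertex of $X$ has at least $(\rho-\theta)|T'|-j\ge\lambda|T'|$ neighbors in $T'\setminus X$. So some vertex of $T'\setminus X$ has at least $\lambda j$ neighbors in $X$. Append it, at price at most $1/(1+\lambda j)\le1/(\lambda(j+1))$. Summing over $k\le j<|T|$ gives the bound. ∎

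The second lemma moves a working set to any part of a cut-dense graph.

**Lemma 3.4 (Transfer).** *Let $G$ be $\eta$-cut-dense. Given a schedule of length $k\ge1$ and a set $B$ with $|B|\le k$, we can extend the schedule in polynomial time to contain $B$, at additional price at most $4/\eta^2$.*

*Proof.* If $k>n/2$, append all remaining vertices using (1), at price at most $1/\eta$.

Otherwise, let $A$ be the scheduled set and let $L=\{v\notin A:\deg_A(v)\ge\eta k/2\}$. Counting the edges that leave $A$ gives
$$\eta k(n-k)\le k|L|+\eta k(n-k)/2,$$
so $|A\cup L|\ge\eta n/2$. List $V\setminus A$ with $L$ first. By (1), we can order the rest so that each of its vertices has at least $h=\lceil\eta^2n/2\rceil$ neighbors in $A$ or earlier in the list.

Keep every listed vertex of $B$, and keep each other listed vertex independently with probability $k/n$. Append the kept vertices in order. Their expected number is at most $2k$.

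A kept vertex of $L$ has price at most $2/(\eta k)$. For any other vertex, conditioned on being kept, the number of earlier scheduled neighbors stochastically dominates $Y\sim\mathrm{Bin}(h,k/n)$. Its expected price is therefore at most
$$\mathbb E\frac1{1+Y}\le\frac n{(h+1)k}\le\frac2{\eta^2k}.$$
The expected total is at most $4/\eta^2$. The conditional expectations are explicit binomial sums, so the choice can be made deterministically. ∎

### 3.3 Combining the Scales

Let $R=\lceil e^{\sqrt{\ln n}}\rceil$ and $k_i=\min\{R^i,n\}$ for $i=0,\dots,I$, where $I=O(\sqrt{\ln n})$ is the first index with $k_I=n$.

**Proposition 3.5.** *Let $G$ be $\eta$-cut-dense and let $0\le\delta\le\eta/4$. Given sets $T_i$ with $|T_i|=k_i$ and $\rho(T_i)\ge\rho_{k_i}-\delta$, we can find in polynomial time a schedule of all of $V$ with price at most*
$$\Lambda+2\delta\eta^{-2}\ln n+O_\eta(\sqrt{\ln n}\,\ln\ln n).$$

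*Proof.* Set $\theta=1/\ln n$ and start with any vertex. Stage $i$ turns a schedule of length at least $k_{i-1}$ into one of length at least $k_i$.

If $k_{i-1}\le\theta^2k_i$, use Lemma 3.4 to schedule $k_{i-1}$ vertices of $T_i'$, and then apply Lemma 3.3. Whether or not this step is performed, the length is now at least $\theta^2k_i$. Use (1) to reach length $k_i$, at price at most $\ln(\theta^{-2})/\eta$.

For large $n$ we have $\rho(T_i)-2\theta\ge\eta/2$, so
$$\frac1{\rho(T_i)-2\theta}\le\frac1{\rho_{k_i}}+\frac{2(\delta+2\theta)}{\eta^2}.$$
The total price is therefore at most
$$\sum_{i=1}^I\frac{\ln(k_i/k_{i-1})}{\rho_{k_i}}+2\delta\eta^{-2}\ln n+O_\eta(I\ln\ln n).$$
The numbers $1/\rho_k$ are nondecreasing and lie in $[1,1/\eta]$. Replacing $\rho_{k_i}$ by $\rho_{k_{i-1}}$ thus changes the sum by at most $(\ln R)/\eta$. Finally,
$$\sum_{i=1}^I\frac{\ln(k_i/k_{i-1})}{\rho_{k_{i-1}}}\le\sum_{k=1}^{n-1}\frac1{k\rho_k}\le\Lambda+\frac1\eta .\qquad∎$$

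*Proof of Theorem 3.1(b) and (c).* If $c\Lambda\ge1$, the empty schedule suffices. Otherwise $c\le1/(\ln n-1)$, and (b) follows from Proposition 3.5 with $\delta=0$.

For (c), Barman [Bar15] finds a $k$-vertex set maximizing $|E(S)|/k^2$ to within an additive $\delta'$, in time $n^{O(\log n/\delta'^2)}$. This set has $\rho(S)\ge\rho_k-2\delta'$. Assume $\epsilon\le1$ and take $\delta'=\eta^2\epsilon/16$. Return the better of the schedule from Proposition 3.5 and the empty schedule. By (a), the error is at most $\epsilon/2+o(1)$. ∎

## 4 Hardness of Worst-Equilibrium Contracts

We use three assumptions. ETH implies that 3SAT formulas of size $n_0$ cannot be decided in time $2^{o(n_0)}$ [IPZ01]. The planted clique hypothesis says that, for every $\alpha<1/2$, no polynomial time algorithm distinguishes $G(n,1/2)$ from the same graph with a planted clique of size $n^\alpha$.

For the third, a *random $k$-AND formula* on $h$ variables consists of $\Delta h$ independent terms, each a conjunction of $k$ uniformly random literals.

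**Hypothesis 4.1.** *There is a constant $a$ such that, for all large $k$ and all sufficiently large constants $\Delta$, no randomized algorithm running in time $2^{O(h^{0.51})}$ does both of the following, with probability at least $2/3$ on each formula concerned:*

- *accept every formula in which some assignment satisfies a $2^{-a\sqrt k}$ fraction of the terms;*
- *reject a $1-o(1)$ fraction of random formulas.*

This is stronger than the hypothesis of [Fei02, AAMMW11], which concerns polynomial time. Evidence for it comes from linear-degree sum-of-squares lower bounds for such refutation tasks [KMOW17].

**Theorem 4.2.** *Parts (a)–(c) hold for equal costs and $\eta$-cut-dense graphs, for an absolute constant $\eta>0$.*

*(a) Under ETH, there is $\epsilon_0>0$ such that, for every $\xi\in(0,1)$, no deterministic algorithm achieves additive error $\epsilon_0$ in time $n^{O((\log n)^{1-\xi})}$.*

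*(b) Under the planted clique hypothesis, no polynomial time algorithm achieves a constant additive error below $1/8$.*

*(c) Under Hypothesis 4.1, no polynomial time algorithm achieves a constant additive error below $1/4$.*

*(d) Under Hypothesis 4.1, on general graphs with three distinct costs, no polynomial time algorithm achieves a constant additive error below $1$.*

We prove (d) in Appendix A.

### 4.1 From Subgraph Gaps to Utility Gaps

Fix constants $0<\beta<\alpha<1$ and an integer $q\ge1$. The *$(\alpha,\beta,q)$-gap problem* is to distinguish two kinds of $N$-vertex graphs $H$.

- **Yes:** $H$ has a clique of size at least $N^\alpha$.
- **No:** every set $S$ of at least $N^\beta$ vertices has $2|E(S)|\le(1-1/q+o(1))|S|^2$.

**Lemma 4.3.** *Let $p_0=q/(q+1)$. In polynomial time we can map $H$ to an equal-cost instance on a $\frac1{q+2}$-cut-dense graph with $n=N^{1+o(1)}$ vertices. In the No case $\mathrm{OPT}=o(1)$. In the Yes case $\mathrm{OPT}\ge p_0(1-p_0)(\alpha-\beta)-o(1)$.*

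*Proof.* Take a complete $(q+1)$-partite graph with parts $V_0,\dots,V_q$, each of size $N\lceil\ln N\rceil$. Add a copy of $H$ and join all its vertices to $V_0$. Then $p=p_0+o(1)$.

The graph contains the complete bipartite graph between $V_0$ and its complement, whose second Laplacian eigenvalue is $|V_0|\ge n/(q+2)$. Hence it is $\frac1{q+2}$-cut-dense.

In the Yes case, $\rho_k=1$ for $k\le N^\alpha$, and $\rho_k\ge p$ for all $k$. So
$$\Lambda\le\Big(\alpha+\frac{1-\alpha}{p_0}+o(1)\Big)\ln n .$$

In the No case, let $|S|=k\ge N^\beta\ln N$, and put $x=|S\cap V_0|$ and $y=k-x$. The set $S\setminus V_0$ splits into a subset of $H$ and a $q$-partite graph, with no edges between them. It therefore spans at most $\frac12(1-1/q)y^2+o(k^2)$ edges. (A subset of $H$ with fewer than $N^\beta$ vertices spans $o(k^2)$ edges.) By Cauchy–Schwarz,
$$2|E(S)|\le k^2-x^2-y^2/q+o(k^2)\le(p_0+o(1))k^2 .$$
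Thus $\Lambda\ge(b-o(1))\ln n$, where $b=\beta+(1-\beta)/p_0\le1/p_0$.

Set $c=(1+o(1))/(b\ln n)$ and apply Theorem 3.1. The No value is $o(1)$. The Yes value is at least $p_0(\alpha-\beta)(1/p_0-1)/b-o(1)$, which gives the claim. ∎

To certify No instances, we use a theorem of Bollobás and Erdős [BE73], which for $q=1$ follows from [KST54]. For fixed $q\ge1$ and $\zeta>0$, every sufficiently large graph with $z$ vertices and at least $(1-1/q+\zeta)\binom z2$ edges contains a complete $(q+1)$-partite subgraph with parts of size $\Omega_{q,\zeta}(\ln z)$.

**Lemma 4.4.** *Fix $q\ge1$ and $0<\beta'<\beta<1$. Let $\mathcal C$ be a family of vertex sets of $H$, each of size at most $N^{\beta'}$, with $\ln|\mathcal C|=o(\ln^2N)$. Suppose that every complete $(q+1)$-partite subgraph of $H$ has a part contained in a member of $\mathcal C$. Then $H$ satisfies the No condition for $\beta$ and $q$.*

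*Proof.* Fix $\zeta>0$, and suppose that $|S|\ge N^\beta$ and $2|E(S)|\ge(1-1/q+\zeta)|S|^2$. Put
$$\nu=\frac{\beta-\beta'}2,\qquad z=\lfloor N^\nu\rfloor,\qquad r=\Big\lceil\frac{\ln|\mathcal C|+\ln N}{\nu\ln N}\Big\rceil=o(\ln N).$$
Let $Z$ be a uniformly random $z$-subset of $S$. For each $C\in\mathcal C$,
$$\Pr[|Z\cap C|\ge r]\le(|C|z/|S|)^r\le N^{-\nu r}.$$
So with probability at least $1-1/N$, every member of $\mathcal C$ meets $Z$ in fewer than $r$ vertices.

The ratio $|E(Z)|/\binom z2$ lies in $[0,1]$ and has mean at least $1-1/q+\zeta$. It is therefore at least $1-1/q+\zeta/2$ with probability at least $\zeta/2$.

For large $N$, some $Z$ has both properties. It contains a complete $(q+1)$-partite subgraph with parts of size $\Omega(\ln N)>r$. One part lies in a member of $\mathcal C$, a contradiction. ∎

### 4.2 The Reductions

In the two reductions from formulas, each vertex of $H$ carries a set of literals. Two distinct vertices are adjacent unless a literal of one is the negation of a literal of the other. For a set $\Gamma$ of literals, $C_\Gamma$ denotes the set of vertices all of whose literals lie in $\Gamma$.

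*Proof of Theorem 4.2(a).* Dinur's PCP theorem [Din07] maps a 3SAT instance of size $n_0$, in polynomial time, to a formula with $h\le n_0\operatorname{polylog}n_0$ clauses, each on three distinct variables. Satisfiable instances remain satisfiable. Otherwise, every assignment violates at least $\mu h$ clauses, for an absolute constant $\mu>0$.

**Construction.** Place an explicit $\Delta$-regular expander multigraph on the clauses, with $\Delta$ a constant large enough that its random walk matrix $A$ satisfies $\|A-J\|\le\mu/28$. Here $J$ has all entries $1/h$. Put $\ell=\lceil\sqrt h\ln h\rceil$ and $q=\lceil84/\mu\rceil$.

A vertex of $H$ is a walk through $\ell$ clauses, together with one of the seven satisfying assignments of the clause at each position. It carries the literals that these assignments make true. There are $W=h\Delta^{\ell-1}$ walks, so $N=7^\ell W$. A satisfying assignment gives a clique of size $W$.

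**Soundness.** Suppose the instance is unsatisfiable. Say that $\Gamma$ *spoils* a clause if it contains both literals of one of the clause's variables. Let $\mathcal C$ consist of the sets $C_\Gamma$ for which $\Gamma$ spoils at most $3h/(q+1)$ clauses. Then $\ln|\mathcal C|=O(h)=o(\ln^2N)$.

Given a complete $(q+1)$-partite subgraph, let $\Gamma_i$ be the set of all literals carried by its $i$th part. A variable that occurs with both signs in $\Gamma_i$ occurs in no other $\Gamma_j$. So each clause is spoiled by at most three of the $\Gamma_i$, and some part lies in a member of $\mathcal C$.

It remains to bound $|C_\Gamma|$ for such a $\Gamma$. For each clause, let $g\le7$ count its satisfying assignments whose literals all lie in $\Gamma$. Choose a global assignment that agrees with $\Gamma$ on every variable occurring with just one sign. An unspoiled clause has $g\le1$, and has $g=0$ if this assignment violates it. Hence the average of $g$ satisfies
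$$\bar g\le1-\mu+\frac{21}{q+1}\le1-\frac{3\mu}4 .$$
Let $D=\operatorname{diag}(g)$ and $y=D^{1/2}\mathbf 1$. Then $\|D^{1/2}AD^{1/2}\|\le\bar g+7\mu/28\le1-\mu/2$, and so
$$|C_\Gamma|=\Delta^{\ell-1}\,y^\top(D^{1/2}AD^{1/2})^{\ell-1}y\le W(1-\mu/2)^\ell .$$
Choose constants with
$$\frac{\ln((1-\mu/2)\Delta)}{\ln(7\Delta)}<\beta'<\beta<\alpha<\frac{\ln\Delta}{\ln(7\Delta)}.$$
By Lemma 4.4, we have reduced 3SAT to the $(\alpha,\beta,q)$-gap problem.

**Conclusion.** Lemma 4.3 gives a constant utility gap, with $\ln n=O(\sqrt h\ln h)$. An algorithm with error half this gap and the stated running time would decide 3SAT in time $\exp(h^{1-\xi/2}\operatorname{polylog}h)=2^{o(n_0)}$. ∎

*Proof of Theorem 4.2(b).* With high probability, $G(n,1/2)$ is $\frac13$-cut-dense and has $\rho_k=1/2+o(1)$ for all $k\ge\ln^2n$, by Chernoff and union bounds. Thus $\Lambda=(2+o(1))\ln n$.

Planting a clique of size $n^\alpha$ preserves cut-density and gives $\Lambda\le(2-\alpha+o(1))\ln n$. For $c=1/(2\ln n)$, Theorem 3.1 gives $\mathrm{OPT}=o(1)$ without the clique and $\mathrm{OPT}\ge\alpha/4-o(1)$ with it. Let $\alpha\to1/2$. ∎

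**Lemma 4.5.** *Under Hypothesis 4.1, for all $0<\beta<\alpha<1$, the $(\alpha,\beta,1)$-gap problem has no randomized polynomial time algorithm.*

*Proof.* Choose a large $k$ with $1-a\sqrt k/(k-1)>\alpha$, and a large $\Delta\ge6\cdot2^k$. Given a $k$-AND formula on $h$ variables, put $\ell=\lceil\sqrt h\ln h\rceil$ and $N=2^{(k-1)\ell}$. Each of the $N$ vertices of $H$ independently samples $\ell$ uniformly random terms, and carries their literals.

Suppose an assignment satisfies a $2^{-a\sqrt k}$ fraction of the terms. The vertices whose terms are all satisfied form a clique of expected size at least $N^{1-a\sqrt k/(k-1)}$. Its size exceeds $N^\alpha$ with high probability.

Now suppose the formula is random, and let $\mathcal C=\{C_\Gamma:|\Gamma|\le h\}$. A term lies within such a $\Gamma$ with probability at most $2^{-k}$. By a Chernoff bound, with probability at least $1-4^he^{-2h}$, every such $\Gamma$ contains at most a $2^{1-k}$ fraction of the terms.

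On this event, each vertex lies in $C_\Gamma$ with probability at most $1/N$, so $\Pr[|C_\Gamma|\ge h]\le1/h!$. By a union bound, with high probability all members of $\mathcal C$ have size at most $h=N^{o(1)}$.

The literal sets $\Gamma_0,\Gamma_1$ of the two sides of a complete bipartite subgraph satisfy $\Gamma_1\cap\neg\Gamma_0=\emptyset$. One of them therefore has size at most $h$. Lemma 4.4 now shows that $H$ is a No instance. Since $\operatorname{poly}(N)=2^{O(h^{0.51})}$, the lemma follows. ∎

*Proof of Theorem 4.2(c).* Combine Lemmas 4.5 and 4.3 with $q=1$. The utility gap is $(\alpha-\beta)/4-o(1)$, which can be made arbitrarily close to $1/4$. ∎

## 5 An Additive 1/4-Approximation for Every Graph

We now drop the connectivity assumption. Write $\gamma=c\ln n$.

**Theorem 5.1.** *For equal costs and every graph, a deterministic polynomial time algorithm finds a schedule with utility at least*
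$$\big(\min\{p^2(1-\gamma),\ p-\gamma\}\big)_+-O\big((\ln n)^{-1/10}\big).$$
*Its additive error is at most $p(1-p)+o(1)\le1/4+o(1)$.*

Set $\theta=(\ln n)^{-1/5}$ and $\tau=\theta^4/2$. If $p<\sqrt\theta$ or $\gamma\ge1$, the empty schedule meets the utility bound, so assume otherwise. For nonempty $T$, let
$$d(T)=\frac{2m(T)}{|T|}=\rho(T)(|T|+1).$$

**Algorithm 1.** Start with $T=V$.

1. Begin a new schedule with one vertex of the set $T'$ from Lemma 3.3, and extend it as in that lemma.
2. While some unscheduled vertex of $T$ has at least $\tau n$ scheduled neighbors, append it. Let $A$ be the scheduled set at the end.
3. If $|T\setminus A|\le\theta^3n$, return the better of this schedule and the empty schedule.
4. Otherwise, replace $T$ by whichever of $A$ and $T\setminus A$ has the larger value of $d$, and go to Step 1.

**Lemma 5.2.** *Let $p'=p-2\theta$. The algorithm performs at most $\theta^{-3}$ replacements, and $\rho(T)|T|\ge p'n$ throughout.*

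*Proof.* We show by induction that, after $i$ replacements,
$$|T|\le n-i\theta^3n\qquad\text{and}\qquad d(T)\ge pn-i\theta^4n .$$
This holds for $i=0$. If it holds for $i$, then $i\le\theta^{-3}$, and so $\rho(T)|T|\ge d(T)-1\ge p'n$. In particular, both $\rho(T)$ and $|T|/n$ are at least $p'\ge\sqrt\theta/2>2\theta$. Lemma 3.3 therefore applies, and gives $|A|\ge\theta^2|T|\ge\theta^3n$.

If another replacement occurs, both sides have at least $\theta^3n$ vertices, so $|T|$ falls by at least this amount. By Step 2, at most $\tau n|T|$ edges join the two sides. Hence
$$\max\{d(A),d(T\setminus A)\}\ge\frac{2m(A)+2m(T\setminus A)}{|T|}\ge d(T)-\theta^4n .\qquad∎$$

*Proof of Theorem 5.1.* Consider the final set $T$, and write $\rho=\rho(T)$. Step 2 has price at most $1/\tau=2\theta\ln n$. Together with Lemma 3.3, this gives
$$cP\le\frac\gamma{\rho-2\theta}+O(\theta).$$
The stopping rule gives $f(T)-2\theta^3\le f(A)\le f(T)$.

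Define $y=\big(\binom{|T|+1}2/M\big)^{1/2}$, so that $f(T)=\rho y^2$ and $y\ge|T|/n$. By Lemma 5.2, $\rho y\ge p'$ and $p'\le y\le1$. Since $\rho\ge\sqrt\theta/2$, the utility is at least
$$\rho y^2-\gamma y^2\frac\rho{\rho-2\theta}-O(\theta)\ \ge\ p'y-\gamma y^2-O(\sqrt\theta).$$
The function $p'y-\gamma y^2$ is concave, so its minimum on $[p',1]$ is $\min\{p'^2(1-\gamma),\,p'-\gamma\}$. This proves the utility bound.

For the error, Theorem 3.1(a) and $\Lambda\ge\ln n-1$ give $\mathrm{OPT}\le p(1-\gamma)_++o(1)$. If $\gamma\ge p$, this is at most $p(1-p)+o(1)$, and our utility is nonnegative. If $\gamma<p$, the error is at most
$$\max\{p(1-p)(1-\gamma),\ \gamma(1-p)\}+o(1)\le p(1-p)+o(1).\qquad∎$$

## 6 Open Problems and Future Directions

Our proof that $1/4$ is optimal uses Hypothesis 4.1, and ETH gives only an unspecified positive constant. By Lemma 4.3, it would suffice to prove ETH-hardness of the $(1-\delta,\delta,1)$-gap problem for every $\delta\in(0,1/2)$.

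We also leave open whether a quasi-polynomial time additive scheme exists for equal costs on all graphs. Without cut-density, one dense cluster may recruit another through a sparse bridge, an effect that the numbers $D_k$ do not record.

## References

- [AAMMW11] N. Alon, S. Arora, R. Manokaran, D. Moshkovitz, O. Weinstein. Inapproximability of densest κ-subgraph from average case hardness. Manuscript, 2011.
- [AFWZ95] N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity*, 1995.
- [AIM14] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- [Bar15] S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. arXiv:1406.2296.
- [BE73] B. Bollobás, P. Erdős. On the structure of edge graphs. *Bull. London Math. Soc.*, 1973.
- [BKRW17] M. Braverman, Y. K. Ko, A. Rubinstein, O. Weinstein. ETH hardness for densest-k-subgraph with perfect completeness. *SODA*, 2017.
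- [BW12] S. Bernstein, E. Winter. Contracting with heterogeneous externalities. *AEJ: Microeconomics*, 2012.
- [Cha25] L. T. Chan. Weight-ranked divide-and-conquer contracts. *Theoretical Economics*, 2025.
- [DDPP24] R. Deo-Campo Vuong, S. Dughmi, N. Patel, A. Prasad. On supermodular contracts and dense subgraphs. *SODA*, 2024.
- [DEFK23] P. Dütting, T. Ezra, M. Feldman, T. Kesselheim. Multi-agent contracts. *STOC*, 2023.
- [DEFK25] P. Dütting, T. Ezra, M. Feldman, T. Kesselheim. Black-box lifting and robustness theorems for multi-agent contracts. arXiv:2511.19358.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [EFMS26] T. Ezra, M. Feldman, M. Molina, M. Schlesinger. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397.
- [Fei02] U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
- [HLR21] M. Halac, E. Lipnowski, D. Rappoport. Rank uncertainty in organizations. *American Economic Review*, 2021.
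- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- [KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- [Kno28] K. Knopp. Über Reihen mit positiven Gliedern. *J. London Math. Soc.*, 1928.
- [KST54] T. Kővári, V. T. Sós, P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.
- [Man17] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. *STOC*, 2017.
- [NW24] V. Nora, E. Winter. Exploiting social influence in networks. *Theoretical Economics*, 2024.
- [PS24] K. Pashkovich, J. Skitsko. Linear contracts for supermodular functions based on graphs. arXiv:2412.13290.
- [Seg03] I. Segal. Coordination and discrimination in contracting with externalities: divide and conquer? *J. Economic Theory*, 2003.
- [Win04] E. Winter. Incentives and discrimination. *American Economic Review*, 2004.

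## A Hardness with Three Costs

*Proof of Theorem 4.2(d).* Fix $\delta\in(0,1)$, and let $H$ be an instance of the $(\alpha,\beta,1)$-gap problem. Add an independent set $U$ of size $N$ and a clique $Q$ of size $N\lceil\ln N\rceil$. Join $U$ completely to both $H$ and $Q$. Set $c_v=w_v^2/\ln n$, where $w_v$ equals $\sqrt\delta$ on $H$, $1/\sqrt\delta$ on $U$, and $1$ on $Q$.

**Yes case.** Let $k=\lceil N^\alpha\rceil$. Schedule a $k$-clique of $H$, then $k$ vertices of $U$, then all of $Q$. The three payments are at most $\delta+o(1)$, $o(1)$ and $1-\alpha+o(1)$. The reward is $1-o(1)$, so $\mathrm{OPT}\ge\alpha-\delta-o(1)$.

**No case.** Put $k_0=\lceil N^\beta\ln N\rceil$. Let $|S|\ge k_0$, and let $s_H,s_U,s_Q$ be the sizes of its intersections with the three parts. Then
$$2m(S)\le2s_Hs_U+2s_Us_Q+s_Q^2+o(|S|^2)\le\lambda\Big(\sum_{v\in S}w_v\Big)^2,\qquad\lambda=1+o(1).$$

Schedules shorter than $n/\ln n$ have utility at most $o(1)$, so consider one of length $s\ge n/\ln n$. Write $w_j=w_{v_j}$, $W_j=\sum_{i\le j}w_i$ and $X_j=\sum_{i\le j}x_i$. Then $X_j\le\lambda W_j^2/2$ for $j\ge k_0$. Summation by parts gives
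$$\sum_{j=k_0}^s\frac{x_j}{W_j^2}\le\frac\lambda2+\frac\lambda2\sum_{j=k_0}^{s-1}\Big(1-\frac{W_j^2}{W_{j+1}^2}\Big)\le\frac\lambda2+\lambda\sum_{j=k_0}^s\frac{w_j}{W_j}.$$
By the AM–GM inequality, $w_j^2/x_j\ge2w_j/W_j-x_j/W_j^2$. Also, all weights lie in $[\sqrt\delta,1/\sqrt\delta]$, so $\sum_{j=k_0}^sw_j/W_j\ge\ln(s/k_0)-O_\delta(1)$. Therefore
$$\sum_j\frac{w_j^2}{x_j}\ge(2-\lambda)\sum_{j=k_0}^s\frac{w_j}{W_j}-\frac\lambda2\ge(1-\beta-o(1))\ln n .$$
The total payment is at least $1-\beta-o(1)$, so $\mathrm{OPT}\le\beta+o(1)$.

The gap $\alpha-\beta-\delta$ can be made arbitrarily close to $1$, and Lemma 4.5 completes the proof. ∎
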